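\documentclass[10pt]{article}
\usepackage{amsmath,amssymb}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\cov}{cov}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\acov}{acov}
\newcommand{\head}[1]{\par\vspace{.15in}\noindent{\bf #1}\quad}

\begin{document}

\title{A short derivation of the asymptotic distribution\\ for the proportional covariance model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For normal populations with proportional covariance matrices, Kim (2021) obtained the joint limit law of the maximum likelihood estimators when the dimension, the number of populations and the positive sampling fractions are fixed. A short proof of this theorem is given. The likelihood equations are rewritten as two exact identities for the estimation errors. One matrix inequality then gives consistency, and the central limit theorem and Slutsky's theorem give the limit law. No information matrix and no general theorem on maximum likelihood estimators is used. Kim's results for the two Cholesky roots and for a test of homogeneity follow as consequences.
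\end{abstract}

\section{Introduction}

Consider independent samples of sizes $n_1+1,\dots,n_K+1$ from $p$-variate normal populations with positive definite covariance matrices $\Sigma_1,\dots,\Sigma_K$. The unbiased sample covariance matrices $S_k$ are independent, and $n_kS_k$ has the Wishart distribution $W_p(\Sigma_k,n_k)$. The proportional covariance model is
\begin{equation}\label{model}
\Sigma_k=c_k\Sigma\qquad(1\le k\le K),\qquad c_1=1,
\end{equation}
where $\Sigma=\Sigma_1=(\sigma_{ij})$ and the positive coefficients $c=(c_2,\dots,c_K)^T$ are unknown. Put $n_+=\sum_k n_k$ and $r_k=n_k/n_+$. All limits are taken as $n_+\to\infty$ with $p$, $K$ and the $r_k>0$ fixed. We may therefore assume that every $n_k\ge p$, so that the $S_k$ are positive definite almost surely.

The likelihood equations for (\ref{model}) are classical; see Flury (1986) and Eriksen (1987). Uniqueness of the maximum likelihood estimator was proved by Eriksen (1987) and by Jensen and Johansen (1987). Guttman, Kim and Olkin (1985) found the limit law of the estimator of $c_2$ when $K=2$, and Flury (1988, Chapter 5) treated large-sample theory in a spectral parametrization. The theorem proved here is Theorem 5.1 of Kim (2021), the explicit joint limit law for $c$ and $\Sigma$. Kim takes asymptotic normality from general likelihood theory, inverts the information matrix in Cholesky coordinates, and carries the result through two block Jacobians.

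Closest in method are works that start from the likelihood equations. Boente and Orellana (2004) and Boente, Critchley and Orellana (2007) insert robust scatter matrices into these equations, and the latter paper obtains asymptotic variances from partial influence functions. For the related Kronecker covariance model, Virta and Matsuda (2026) first prove consistency by geodesic convexity and then linearize the estimators. Another possible shortcut is to separate scale from shape so that the information matrix becomes block diagonal, as McCormack and Hoff (2023) do for the Kronecker model. That shortens the algebra, but consistency and asymptotic normality must still come from elsewhere.

No novelty is claimed here for the limit law or for the idea of linearizing likelihood equations. The simplification is that the equations of this model already express the errors exactly, with coefficients controlled by the inequality $\hat\Sigma\succeq r_1S_1$. The same two identities thus give both consistency and the limit law. There is no remainder to estimate, no linear system to solve and no change of parameters. The covariances are then those of a weighted mean and its contrasts, as in one-way analysis of variance.

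Section 2 gives the identities, and Section 3 completes the proof of the theorem. Sections 4 and 5 deduce the results for the Cholesky roots and for the test of homogeneity.

\section{The likelihood equations for the parameters $c_k$ and $\Sigma$}

Up to an additive constant, the log-likelihood of the $S_k$ is
$$
l(c,\Sigma)=-\frac{n_+}{2}\sum_{k=1}^K r_k\Big\{p\log c_k+\log|\Sigma|+\frac{1}{c_k}\tr(\Sigma^{-1}S_k)\Big\}.
$$
Its maximum is attained. Indeed, the $k$th expression in braces equals $\log|S_k|+\sum(\lambda-\log\lambda)$, summed over the eigenvalues $\lambda$ of $S_k^{1/2}(c_k\Sigma)^{-1}S_k^{1/2}$. The function $\lambda-\log\lambda$ is positive and tends to infinity at $0$ and at $\infty$. Hence a lower bound on $l$ confines each $c_k\Sigma$ to a compact set of positive definite matrices. Since $c_1=1$, it confines $(c,\Sigma)$ to a compact subset of the parameter space.

Let $(\hat c,\hat\Sigma)$ be the maximum likelihood estimator; uniqueness is not needed, and any measurable choice of maximizer will do. Set $\hat c_1=1$ and
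$$
W_k=\sqrt{n_+}\,\Big(\frac{S_k}{c_k}-\Sigma\Big),\qquad
v_k=\sqrt{n_+}\,\Big(\frac{\hat c_k}{c_k}-1\Big)\qquad(1\le k\le K).
$$
The notation $M\succeq N$ means that $M-N$ is positive semidefinite.

\head{Lemma 2.1.} We have $\hat\Sigma\succeq r_1S_1$, and
\begin{align}
v_k&=\frac1p\tr\{\hat\Sigma^{-1}(W_k-W_1)\}\qquad(1\le k\le K),\label{id1}\\
\sqrt{n_+}\,(\hat\Sigma-\Sigma)&=\sum_{k=1}^K r_k\frac{c_k}{\hat c_k}\,(W_k-v_k\Sigma).\label{id2}
\end{align}

\head{Proof of Lemma 2.1.} Equating to zero the derivatives of $l$ with respect to $\Sigma^{-1}$ and $c_2,\dots,c_K$ gives
\begin{equation}\label{lik}
\hat\Sigma=\sum_{k=1}^K r_k\frac{S_k}{\hat c_k},\qquad
\hat c_k=\frac1p\tr(\hat\Sigma^{-1}S_k)\quad(k\ge2).
\end{equation}
The first equation shows that $\hat\Sigma\succeq r_1S_1$. It also gives (\ref{id2}), because
$$
\frac{c_k}{\hat c_k}\,(W_k-v_k\Sigma)=\sqrt{n_+}\,\Big(\frac{S_k}{\hat c_k}-\Sigma\Big).
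$$
Multiplying the first equation by $\hat\Sigma^{-1}$ and taking traces, we get $p=r_1\tr(\hat\Sigma^{-1}S_1)+(1-r_1)p$. So the second equation in (\ref{lik}) holds for $k=1$ as well. Divide it by $c_k$ and subtract the case $k=1$ to obtain (\ref{id1}). \hfill$\Box$

\section{Asymptotic distribution of the estimators of the $c_k$ and $\Sigma$}

Let $x\sim N_p(0,\Sigma)$, and let $\Omega$ be the covariance matrix of the entries of $xx^T$. Its elements are
\begin{equation}\label{omega}
\cov(x_gx_i,\,x_hx_j)=\sigma_{gh}\sigma_{ij}+\sigma_{gj}\sigma_{hi}.
\end{equation}
The matrix $S_k/c_k$ is distributed as the mean of $n_k$ independent copies of $xx^T$. By the central limit theorem, $(W_1,\dots,W_K)$ converges in distribution to $(Z_1,\dots,Z_K)$, where the $Z_k$ are independent symmetric normal matrices with mean zero and covariance $\Omega/r_k$. Define
$$
t_k=\frac1p\tr(\Sigma^{-1}Z_k),\qquad u_k=t_k-t_1,\qquad
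\bar Z=\sum_{k=1}^K r_kZ_k,\qquad \bar u=\sum_{k=2}^K r_ku_k .
$$

\head{Lemma 3.1.} We have
\begin{equation}\label{limit}
\sqrt{n_+}\,(\hat c-c,\ \hat\Sigma-\Sigma)\ \xrightarrow{d}\
\big((c_ku_k)_{k\ge2},\ \bar Z-\bar u\Sigma\big).
\end{equation}

\head{Proof of Lemma 3.1.} Since $\hat\Sigma\succeq r_1S_1$ and $S_1\to\Sigma$ in probability, $\hat\Sigma^{-1}$ is bounded in probability. By (\ref{id1}) so is each $v_k$, and hence $\hat c_k\to c_k$ in probability. The right side of (\ref{id2}) is then bounded in probability, and hence $\hat\Sigma\to\Sigma$ in probability. By Slutsky's theorem we may now replace $\hat\Sigma^{-1}$ by $\Sigma^{-1}$ in (\ref{id1}) and $c_k/\hat c_k$ by $1$ in (\ref{id2}). This gives (\ref{limit}). \hfill$\Box$

\head{Lemma 3.2.} The matrix $\bar Z$ has covariance $\Omega$ and is independent of $(u_2,\dots,u_K)$. For $k,m\ge2$,
$$
\cov(u_k,u_m)=\frac2p\Big(\frac{\delta_{km}}{r_k}+\frac1{r_1}\Big),\qquad
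\cov(u_k,\bar u)=\frac{2}{pr_1},\qquad
\var(\bar u)=4e,
$$
where $\delta_{km}$ is the Kronecker delta and $e=(1-r_1)/(2pr_1)$.

\head{Proof of Lemma 3.2.} We have $\cov(\bar Z,Z_k)=\Omega$ for every $k$. Thus $\bar Z$ has covariance $\Omega$ and is uncorrelated with all the $Z_k-Z_1$. By joint normality it is independent of these differences, which determine the $u_k$.

Since $\tr(\Sigma^{-1}xx^T)\sim\chi^2_p$ has variance $2p$, the independent variables $t_k$ have variances $2/(pr_k)$. This gives the first formula. Multiplying it by $r_m$ and summing over $m\ge2$ gives the second. Multiplying the second by $r_k$ and summing over $k\ge2$ gives the third. \hfill$\Box$

\vspace{.15in}
The two lemmas give the main theorem. The symbol $\acov$ denotes a covariance in the limit law of the estimation errors multiplied by $\sqrt{n_+}$.

\head{Theorem 3.1 (Kim, 2021).} Under the normal model (\ref{model}), as $n_+\to\infty$ with $p$, $K$ and the $r_k>0$ fixed, $\sqrt{n_+}\,(\hat c-c,\hat\Sigma-\Sigma)$ converges in distribution to the normal law with mean zero and covariances
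\begin{align}
\acov(\hat c,\hat c)&=\frac2p\Big\{\operatorname{diag}\Big(\frac{c_2^2}{r_2},\dots,\frac{c_K^2}{r_K}\Big)+\frac1{r_1}\,cc^T\Big\},\label{v11}\\
\acov(\hat c,\hat\sigma_{gi})&=-\frac{2}{pr_1}\,\sigma_{gi}\,c,\label{v12}\\
\acov(\hat\sigma_{gi},\hat\sigma_{hj})&=\sigma_{gh}\sigma_{ij}+\sigma_{gj}\sigma_{hi}+4e\,\sigma_{gi}\sigma_{hj}.\label{v22}
\end{align}

\head{Proof of Theorem 3.1.} The limit in (\ref{limit}) is linear in the $Z_k$, so it is normal with mean zero. As $\bar Z$ is independent of the $u_k$, the three kinds of covariance are
$$
c_kc_m\cov(u_k,u_m),\qquad -c_k\sigma_{gi}\cov(u_k,\bar u),\qquad
\cov(\bar Z_{gi},\bar Z_{hj})+\sigma_{gi}\sigma_{hj}\var(\bar u).
$$
Their values are given by Lemma 3.2 and (\ref{omega}). \hfill$\Box$

\vspace{.15in}
Formulas (\ref{v11}), (\ref{v12}) and (\ref{v22}) are the three blocks of the covariance matrix in Kim's Theorem 5.1, displayed there in Lemmas 3.3, 5.2 and 5.3. In particular, the $(i,j)$ block of Kim's Lemma 5.3 is (\ref{v22}) with rows $g\ge i$ and columns $h\ge j$. For a single population $e=0$, and (\ref{v22}) reduces to (\ref{omega}).

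\section{Asymptotic distribution of the estimators of the $c_k$ and the Cholesky roots}

Write $\Sigma=AA^T$, where $A$ is lower triangular with positive diagonal, and put $B=(A^{-1})^T$. Denote the columns of $A$ and $B$ by $a_i$ and $b_i$. The estimators $\hat A$ and $\hat B$ are obtained from $\hat\Sigma$ in the same way. Let $L=(L_{ij})$ be the lower triangular matrix determined by
$$
L+L^T=A^{-1}\bar Z(A^{-1})^T .
$$

\head{Lemma 4.1.} The entries $L_{ij}$, $i\ge j$, are independent normal variables with mean zero and variance $1-\delta_{ij}/2$, and they are independent of $(u_2,\dots,u_K)$. Jointly with (\ref{limit}),
$$
\sqrt{n_+}\,(\hat A-A)\xrightarrow{d}AL-\frac{\bar u}{2}A,\qquad
\sqrt{n_+}\,(\hat B-B)\xrightarrow{d}-BL^T+\frac{\bar u}{2}B .
$$

\head{Proof of Lemma 4.1.} By Lemma 3.2, $L+L^T$ is independent of the $u_k$ and has the covariance of $yy^T$, where $y=A^{-1}x\sim N_p(0,I)$. The first assertion therefore follows from (\ref{omega}) with $\Sigma=I$.

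The matrices $A$ and $B$ are smooth functions of $\Sigma$, since the Cholesky recursion involves only rational operations and square roots of positive numbers. Write $dA=AH$ with $H$ lower triangular. Differentiating $\Sigma=AA^T$ and $A^TB=I$ gives $d\Sigma=A(H+H^T)A^T$ and $dB=-BH^T$. The value $d\Sigma=\bar Z-\bar u\Sigma$ corresponds to $H=L-(\bar u/2)I$, and the $\delta$-method applied to (\ref{limit}) finishes the proof. \hfill$\Box$

\head{Theorem 4.1 (Kim, 2021).} Under the assumptions of Theorem 3.1, both $\sqrt{n_+}\,(\hat c-c,\hat A-A)$ and $\sqrt{n_+}\,(\hat c-c,\hat B-B)$ have normal limits with mean zero. Their covariances are given by (\ref{v11}) and
\begin{gather*}
\acov(\hat c,\hat a_i)=-\frac{1}{pr_1}\,ca_i^T,\qquad
\acov(\hat c,\hat b_i)=\frac{1}{pr_1}\,cb_i^T,\\
\acov(\hat a_i,\hat a_j)=\delta_{ij}\Big(\sum_{m\ge i}a_ma_m^T-\frac12a_ia_i^T\Big)+e\,a_ia_j^T,\\
\acov(\hat b_i,\hat b_j)=\delta_{ij}\Big(\sum_{m\le i}b_mb_m^T-\frac12b_ib_i^T\Big)+e\,b_ib_j^T .
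\end{gather*}

\head{Proof of Theorem 4.1.} The $i$th columns of the two limits in Lemma 4.1 are
$$
\sum_{m\ge i}L_{mi}\,a_m-\frac{\bar u}{2}\,a_i
\qquad\mbox{and}\qquad
-\sum_{m\le i}L_{im}\,b_m+\frac{\bar u}{2}\,b_i .
$$
Within either family, different values of $i$ involve disjoint sets of entries of $L$. The sums therefore contribute the terms containing $\delta_{ij}$. The remaining terms come from $\var(\bar u/2)=e$ and $\cov(u_k,\bar u/2)=1/(pr_1)$. \hfill$\Box$

\vspace{.15in}
Deleting the coordinates that vanish by triangularity gives Theorems 3.1 and 4.1 of Kim (2021), where the constant $d$ equals $e-1/2$.

\section{A test for homogeneity of covariance matrices}

Let $K\ge2$. For the hypothesis $H_0:c_2=\dots=c_K=1$, the Wald statistic of Kim (2021) is
$$
Q=\frac{n_+p}{2}\Big\{\sum_{k=1}^K\frac{r_k}{\hat c_k^2}-\Big(\sum_{k=1}^K\frac{r_k}{\hat c_k}\Big)^2\Big\}.
$$
The expression in braces is the variance of the numbers $1/\hat c_k$ under the weights $r_k$, so it is unchanged by a common shift or change of sign. Under $H_0$, Lemma 3.1 shows that the $\sqrt{n_+}\,(1-1/\hat c_k)=v_k/\hat c_k$ converge jointly in distribution to the $t_k-t_1$. The variables $\xi_k=(pr_k/2)^{1/2}t_k$ are independent standard normal, and
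$$
Q\ \xrightarrow{d}\ \frac p2\Big\{\sum_{k=1}^K r_kt_k^2-\Big(\sum_{k=1}^K r_kt_k\Big)^2\Big\}
=\sum_{k=1}^K\xi_k^2-\Big(\sum_{k=1}^K\sqrt{r_k}\,\xi_k\Big)^2 .
$$
This is the squared length of the projection of $(\xi_1,\dots,\xi_K)$ onto the orthogonal complement of the unit vector $(\sqrt{r_1},\dots,\sqrt{r_K})$. Hence the limit law of $Q$ under $H_0$ is $\chi^2_{K-1}$.

\vspace{.3cm}
\noindent{\bf References}
\vspace{.3cm}

\noindent\hangindent .25in
Boente, G., Critchley, F. and Orellana, L. (2007). Influence functions of two families of robust estimators under proportional scatter matrices. {\em Statistical Methods and Applications} {\bf 15}, 295--327.

\noindent\hangindent .25in
Boente, G. and Orellana, L. (2004). Robust plug-in estimators in proportional scatter models. {\em J. Statist. Plann. Inference} {\bf 122}, 95--110.

\noindent\hangindent .25in
Eriksen, P. S. (1987). Proportionality of covariance matrices. {\em Ann. Statist.} {\bf 15}, 732--748.

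\noindent\hangindent .25in
Flury, B. (1986). Proportionality of $k$ covariance matrices. {\em Statist. Probab. Letters} {\bf 4}, 29--33.

\noindent\hangindent .25in
Flury, B. (1988). {\em Common Principal Components and Related Multivariate Models.} Wiley, New York.

\noindent\hangindent .25in
Guttman, I., Kim, D. Y. and Olkin, I. (1985). Statistical inference for constants of proportionality. In {\em Multivariate Analysis VI} (P. R. Krishnaiah, ed.). Elsevier, Amsterdam.

\noindent\hangindent .25in
Jensen, S. T. and Johansen, S. (1987). Estimation of proportional covariances. Preprint 1987 No.~1, Institute of Mathematical Statistics, University of Copenhagen.

\noindent\hangindent .25in
Kim, M. G. (2021). Asymptotic distribution for the proportional covariance model. arXiv:2103.11280.

\noindent\hangindent .25in
McCormack, A. and Hoff, P. (2023). Information geometry and asymptotics for Kronecker covariances. arXiv:2308.02260.

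\noindent\hangindent .25in
Virta, J. and Matsuda, T. (2026). Asymptotic testing of covariance separability for matrix elliptical data. arXiv:2601.16684.

\end{document}
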